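# No Free Quantizer: The Price of Differential Privacy for Low-Bit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for small devices have few bits per weight and are often trained on sensitive data. Because quantization discards information, one may hope that it makes differential privacy cheaper. We prove the opposite for convex empirical risk minimization, even when error is measured against the best quantized model. With $d$ real weights, about $\sqrt d$ records suffice for any constant accuracy. We show that every non-degenerate codebook with a constant number of bits per weight requires $\Omega(d)$ records for some constant accuracy. For scalar quantizers we determine the minimax risk up to universal constants, and we give problems on which every accurate quantized model reveals almost all of its training set. Finally, we show that low sequential Rademacher complexity restores a square-root dependence on model size under a weaker privacy guarantee.

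## 1 Introduction

Learning at the edge faces two constraints. Limited memory confines the weights to a finite codebook $Q\subset\mathbb R^d$, and the sensitivity of the data calls for differential privacy (DP) [1].

The second constraint alone is well understood. For convex Lipschitz losses and $n$ records, the optimal excess risk is of order $d/(n\epsilon)$ under pure DP and $\sqrt{d\log(1/\delta)}/(n\epsilon)$ under $(\epsilon,\delta)$-DP [2, 3, 4]. The square root is what permits private training with more weights than records.

Feng and Venkitasubramaniam [5] posed the problem with both constraints. Their method, RQP-SGD, is built on the idea that quantization and privacy should assist each other, since both remove information. Its utility bound contains a qu...ization term that does not decrease with more data. Two basic questions remain. What is the best risk attainable for their problem? Can a well-designed quantizer lower the cost of privacy, or at least leave it unchanged?

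We answer both. Throughout, the benchmark is the best model in $Q$, so approximation error is never charged to the algorithm. In our main hard instances, $Q$ even contains an exact minimizer over $\mathbb R^d$.

**Main Contribution.** Suppose the losses are convex and $\rho$-Lipschitz, and $Q$ lies in a ball of radius $R$.

- **Every low-bit codebook loses the square root** (Theorem 1). If $Q$ is non-degenerate and has at most $2^{bd}$ points, the minimax risk lies between $2^{-O(b)}$ and $O(1)$ times $\rho R\min\{1,d/(n\epsilon)\}$. No lattice or product structure is assumed.
- **The exact rate for scalar quantizers** (Theorem 2). For the $b$-bit grid of [5], the minimax risk is
$$\Theta\left(\rho R\,\min\left\{1,\ \frac{d}{n\epsilon},\ 2^{-b}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\right\}\right).$$
The theorem also covers non-uniform levels and every smoothness constant. Among methods with subexponentially many gradient queries, private real-valued training followed by one rounding is optimal (Proposition 1).
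- **Quantization can force memorization** (Corollary 1). There are problems on which any accurate quantized model exposes 99% of the records, while a real-valued model reaches the same accuracy privately.
- **A positive result** (Theorem 3). Under KL privacy, the total excess loss over any codebook is at most a constant times the sequential Rademacher complexity at horizon proportional to $\log|Q|$.

### 1.1 Related Work

The real-valued rates come from [2, 3, 4], with refinements for convex constraint sets in [6]. Private selection can cost the logarithm of the number of candidates even under approximate DP [7], and this gives lower bounds linear in $d$ for *non-convex* losses [8]. Our task is to embed selection into *convex* losses over a codebook chosen by someone else. The hard losses borrow from Feldman's use of exponentially many nearly orthogonal vectors [9]. Attias et al. [10] prove memorization results for real-valued convex learning.

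The embedding needs a large, robustly empty convex polytope with vertices in $Q$. Empty polytopes, or holes, are studied in discrete geometry [11]. Our construction is related to multiple-peak theorems for Gaussian fields [12], and uses a pigeonhole argument on mutual information familiar from pinning lemmas [13].

Li et al. [14] identify an accuracy floor for SGD with stochastic rounding. Exponential query lower bounds for integer convex optimization are surveyed in [15], and Proposition 1 is a variant calibrated to the rounding error.

The arXiv version of [16] states a private risk bound of order $\rho R^2\sqrt{d\log(1/\delta)}/(\tau n\epsilon)$ on any $\tau$-separated set. For binary codes with $\tau\ge R$, that statement conflicts with Theorem 1. In its privacy proof, the exceptional set of noise vectors depends on the output, but its probability is charged only once.

## 2 Preliminary

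Norms are Euclidean and logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Differential Privacy.** Two datasets of size $n$ are adjacent if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$. If $S$ and $S'$ differ in $m$ records, it follows that
$$\Pr[\mathcal A(S)\in O]\le e^{m\epsilon}\big(\Pr[\mathcal A(S')\in O]+m\delta\big).\tag{1}$$
Except in Section 3.3, we assume $n\ge100$, $0<\epsilon\le1$ and $0\le\delta\le n^{-2}$.

**Empirical Risk Minimization.** We identify a record with its loss function $\ell:\mathbb R^d\to\mathbb R$. For $S=(\ell_1,\dots,\ell_n)$, write $\hat L(w;S)=\frac1n\sum_i\ell_i(w)$. A loss is *admissible* if it is convex, $\rho$-Lipschitz and has a $\beta$-Lipschitz gradient. Here $\beta\in(0,\infty]$, and $\beta=\infty$ imposes no smoothness. Define the Huber function
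$$\psi(r)=\min_{0\le s\le r}\{\rho s+\tfrac\beta2(r-s)^2\},$$
with $\psi(r)=\rho r$ when $\beta=\infty$. It satisfies
$$\tfrac12\min\{\rho r,\beta r^2\}\le\psi(r)\le\rho r,\qquad \psi(cr)\ge c^2\psi(r)\quad(0\le c\le1).\tag{2}$$
For a closed convex set $K$, the function $\psi(\operatorname{dist}(\cdot,K))$ is the Moreau envelope of $\rho\operatorname{dist}(\cdot,K)$, so it is admissible.

**Private Training with Real Weights.** Put
$$p=\min\{d,\log(1/\delta)\},\qquad \mathcal E_0=\rho R\min\Big\{1,\frac{\sqrt{dp}}{n\epsilon}\Big\}.$$
Over a convex body in the ball of radius $R$, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm with expected excess empirical risk $O(\mathcal E_0)$ [2, 4].

**Quantizers.** A *$b$-bit codebook*, for $b\ge1$, is a set $Q$ of at most $2^{bd}$ points of norm at most $R$. It is *$\theta$-wide*, for $0<\theta\le 1$, if
$$\mathbb E\max_{w\in Q}\langle g,w\rangle\ge\theta R\sqrt d,\qquad g\sim\mathcal N(0,I_d).$$
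Some such condition is needed, because a one-point codebook has no excess risk. The condition is mild: a codebook that approximates every vector of norm $R$ to within $R/2$ is $\frac13$-wide.

A *scalar quantizer* is a product $Q=\mathcal Q^d$, where the finite level set $\mathcal Q\subset[-M,M]$ contains $\pm M$. In this case $R=M\sqrt d$. We write $2\gamma M$ for the largest gap between consecutive levels. The uniform $b$-bit grid has $\gamma=1/(2^b-1)$.

## 3 Method

**Problem Setting.** We study
$$\mathcal E(Q)=\inf_{\mathcal A}\ \sup_S\ \Big(\mathbb E\,\hat L(\mathcal A(S);S)-\min_{w\in Q}\hat L(w;S)\Big).$$
The infimum is over $(\epsilon,\delta)$-DP algorithms with output in $Q$, and the supremum is over datasets of $n$ admissible losses. We first develop one tool for upper bounds and two for lower bounds.

**Coarse-to-Fine Selection.** The exponential mechanism [17] on $Q$ has risk of order $\rho Rbd/(n\epsilon)$. A standard chaining argument removes the factor $b$.

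> **Algorithm 1.** *Input:* a codebook $Q$, a budget $\epsilon$, and an objective $F$ that is a public function plus one $L$-Lipschitz term per record.
> 1. Set $C_0=Q$. For $j=0,1,\dots$, repeat steps 2 and 3 until $C_j$ is a single point, and return that point.
> 2. Using a fixed rule, partition $C_j$ into at most $5^d$ cells, each contained in a ball of radius $2^{-j-1}R$.
> 3. Choose the cell $C_{j+1}=C$ with probability proportional to $\exp(-\min_CF/\tau_j)$, where $\tau_j=16LR(2/3)^j/\epsilon$.

**Lemma 1.** *Algorithm 1 is $(\epsilon,0)$-DP, and its output satisfies $\mathbb EF(w)-\min_QF\le78LRd/\epsilon$.*

*Proof.* The partition exists because a ball is covered by $5^d$ balls of half its radius. Replacing a record changes $F$ by a function whose oscillation on $C_j$ is at most $4L2^{-j}R$. Round $j$ therefore has privacy cost $\frac\epsilon4(3/4)^j$, and these costs sum to $\epsilon$. The round raises the minimum of $F$ over the current cell by at most $\tau_jd\log5$ in expectation. Summing over $j$ gives the bound. ∎

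**Holes and Decoding.** Call $A\subseteq Q$ an *$(\alpha,D)$-hole* if the following holds. Whenever $w\in Q$ satisfies $\operatorname{dist}(w,\operatorname{conv}A)<\alpha$, and $A',A''\subset A$ are disjoint and nonempty,
$$\max\{\operatorname{dist}(w,\operatorname{conv}A'),\ \operatorname{dist}(w,\operatorname{conv}A'')\}\ge D.$$
Informally, no codeword can compromise between two groups of vertices. A good codeword must take a side, and this reveals data.

**Lemma 2.** *Let $A$ be an $(\alpha,D)$-hole, let $\Sigma$ be an alphabet with $|\Sigma|^k\le|A|$, and let $km\le n$. There are admissible losses $\ell_0$ and $\ell_{j,s}$ for $j\le k$, $s\in\Sigma$, and a map $\mathrm{dec}:Q\to\Sigma^k$, with the following property. For $u\in\Sigma^k$, let $S_u$ contain $m$ copies of each $\ell_{j,u_j}$ and $n-km$ copies of $\ell_0$. Then $\min_Q\hat L(\cdot;S_u)=\min_{\mathbb R^d}\hat L(\cdot;S_u)=0$, and every $w\in Q$ satisfies*
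$$\hat L(w;S_u)\ge\frac12\min\Big\{\psi(\alpha),\frac{km}n\psi(D)\Big\}\cdot\frac{|\{j:\mathrm{dec}(w)_j\ne u_j\}|}{k}.\tag{3}$$

*Proof.* Choose distinct points $a_u\in A$ for $u\in\Sigma^k$, and put $K_{j,s}=\operatorname{conv}\{a_u:u_j=s\}$. Define
$$\ell_0(w)=\tfrac12\psi(\operatorname{dist}(w,\operatorname{conv}A)),\qquad \ell_{j,s}(w)=\ell_0(w)+\tfrac12\psi(\operatorname{dist}(w,K_{j,s})).$$
These losses are nonnegative, and those in $S_u$ vanish at $a_u$. Let $\mathrm{dec}(w)_j$ be a symbol $s$ minimizing $\operatorname{dist}(w,K_{j,s})$.

If $\operatorname{dist}(w,\operatorname{conv}A)\ge\alpha$, every record has loss at least $\psi(\alpha)/2$. Otherwise, suppose $\mathrm{dec}(w)_j\neq u_j$. The hole property gives $\operatorname{dist}(w,K_{j,u_j})\ge D$, so each of the $m$ copies of $\ell_{j,u_j}$ has loss at least $\psi(D)/2$. ∎

**Lemma 3.** *If $Q$ has an $(\alpha,D)$-hole with at least $8^h$ points, for an integer $h\ge1$, then*
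$$\mathcal E(Q)\ge\frac18\min\Big\{\psi(\alpha),\ \psi(D),\ \psi(D)\frac h{n\epsilon}\Big\}.$$

*Proof.* Apply Lemma 2 with $|\Sigma|=8$, $m=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $k=\min\{h,\lfloor n/m\rfloor\}$. Then $km\ge\frac12\min\{n,h/\epsilon\}$.

Draw $u$ uniformly. Fix $j$ and the other coordinates of $u$, and let $P_s$ be the output law when $u_j=s$. By (1),
$$\frac18\sum_sP_s(\mathrm{dec}_j=s)\le\frac e8\sum_sP_1(\mathrm{dec}_j=s)+em\delta=\frac e8+em\delta<\frac12.$$
The expected fraction of decoding errors in (3) is therefore at least one half. ∎

**Linear Losses.** Restricting the output to $Q$ does not remove the usual cost of privacy. Part (b) below adapts the fingerprinting and group-privacy argument of [3, 18].

**Lemma 4.** *(a) Every codebook satisfies $\mathcal E(Q)\ge\frac1{20}\rho\operatorname{diam}(Q)\min\{1,1/(n\epsilon)\}$. (b) Every scalar quantizer satisfies $\mathcal E(Q)\gtrsim\mathcal E_0$.*

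*Proof.* (a) Let $v$ be a unit vector along a diameter of $Q$, and let $m=\min\{n,\lfloor1/\epsilon\rfloor\}$. Let $S_\pm$ consist of $m$ copies of $\pm\rho\langle v,\cdot\rangle$, padded with zero losses. At every codeword, the two excess risks sum to $E=\rho\operatorname{diam}(Q)m/n$.

Let $O$ be the set of codewords with excess risk below $E/2$ on $S_+$. By (1), either $\Pr[\mathcal A(S_+)\notin O]\ge1/5$ or $\Pr[\mathcal A(S_-)\in O]\ge1/5$. Hence $\mathcal E(Q)\ge E/10$.

(b) Part (a) handles $d<2600$. For larger $d$, set
$$\lambda=1+\frac p{2600},\qquad m=\min\{n,\lfloor\lambda/\epsilon\rfloor\},\qquad k=\min\Big\{\lfloor n/m\rfloor,\Big\lfloor\tfrac1{36}\sqrt{d/\lambda}\Big\rfloor\Big\}\ge1.$$
Draw $\vartheta$ uniformly from $[-1,1]^d$. Given $\vartheta$, draw independent $x_1,\dots,x_k\in\{\pm1\}^d$ with independent coordinates and mean $\vartheta$. Use $m$ copies of each loss $-\rho\langle x_i,\cdot\rangle/\sqrt d$, padded with zeros. Let $y\in[-1,1]^d$ be the output divided by $M$, and let $X=\sum_ix_i$.

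Compare with a run in which $x_i$ is resampled. Hoeffding's inequality and (1) give, for $s\ge0$,
$$\Pr[\langle y,x_i-\vartheta\rangle>s]\le\min\{1,e^{\lambda-s^2/(2d)}\}+me^\lambda\delta.$$
Integrating over $0\le s\le2d$ yields
$$\mathbb E\langle y,x_i-\vartheta\rangle\le B:=3\sqrt{\lambda d}+2dme^\lambda\delta.$$
Since $ne^\lambda\delta\le en\delta^{1-1/2600}\le1/24$, we have $(k+2)B\le 3kB\le d/2$.

Laplace's rule of succession gives $\mathbb E[\vartheta\mid x_1,\dots,x_k]=X/(k+2)$. Therefore
$$\mathbb E\langle y,X\rangle=\frac{k+2}2\sum_i\mathbb E\langle y,x_i-\vartheta\rangle\le\frac{kd}4.$$
On the other hand, $\mathbb E\|X\|_1\ge kd/2$ by Jensen's inequality. The excess risk equals $\frac{m\rho M}{n\sqrt d}(\|X\|_1-\langle y,X\rangle)$, so its mean is at least $\rho Rkm/(4n)$. Finally, $km\ge\min\{n/2,\sqrt{\lambda d}/(144\epsilon)\}$. ∎

### 3.1 Arbitrary Quantizers

A designer might try to avoid Lemma 3 by filling each hole with further codewords. With a bounded number of bits per weight, this cannot succeed.

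**Theorem 1.** *There is a universal constant $C$ such that every $\theta$-wide $b$-bit codebook satisfies*
$$2^{-Cb/\theta^2}\,\psi(R)\min\Big\{1,\frac d{n\epsilon}\Big\}\ \le\ \mathcal E(Q)\ \le\ 78\,\rho R\min\Big\{1,\frac d{n\epsilon}\Big\}.$$
*The upper bound is attained with pure DP. In particular, for fixed $b$ and $\theta$ and any $\beta\ge\rho/R$, approximate DP improves on pure DP by at most a constant factor.*

The main step is geometric. We reveal a Gaussian point in increments of decreasing size and follow its nearest codeword. That codeword is correlated with every increment, yet it carries only $bd$ bits in total. Some increment must therefore influence it while sharing little information with it. This forces many well-separated codewords to be nearly tied.

**Lemma 5.** *Let $Q$ be a $\theta$-wide $b$-bit codebook, and let $J=\lceil1088\,b/\theta^2\rceil$. Then $Q$ has a $(4^{-J}R,4^{-J}R)$-hole with at least $\exp(\theta^22^{-J-5}d)/(J+2)$ points.*

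*Proof.* Rescale so that $R=1$. Let $\pi(x)$ be a codeword nearest to $x$, with a fixed rule for ties, and define
$$\Gamma_x(y)=\tfrac12\|y-x\|^2-\tfrac12\|\pi(x)-x\|^2.$$
This function is nonnegative on $Q$. Put $R_0=2^{J/2}/\theta$. Call $A\subseteq Q$ a *tie* if, for some $x$ with $\|x\|\le R_0$ and some $\eta\in\{1,\frac12,\dots,2^{-J}\}$,
$$\Gamma_x(a)\le\eta/16\ \text{ for all }a\in A,\qquad \|a-a'\|^2\ge\eta\ \text{ for all distinct }a,a'\in A.$$

*Step 1: every tie is a hole.* Let $A',A''\subset A$ be disjoint, and let $y'\in\operatorname{conv}A'$ and $y''\in\operatorname{conv}A''$. Their midpoint $y$ is the mean of a random $a\in A$ that gives mass $\frac12$ to each of $A'$ and $A''$. Two independent copies of $a$ lie in different parts with probability $\frac12$, so $\mathbb E\|a-y\|^2\ge\eta/4$. Thus
$$\Gamma_x(y)=\mathbb E\,\Gamma_x(a)-\tfrac12\mathbb E\|a-y\|^2\le-\eta/16.$$
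The function $\Gamma_x$ is $2R_0$-Lipschitz on the unit ball and nonnegative on $Q$. Every codeword is therefore at distance at least
$$\frac{\eta}{32R_0}\ge\theta2^{-3J/2-5}\ge4^{-J}$$
from $y$. It is then at least that far from one of $y'$ and $y''$, which proves the hole property.

It remains to bound from below the size $N$ of the largest tie.

*Step 2: small ties give small nets.* Let $\|x\|\le R_0$. For each of the $J+1$ values of $\eta$, take a maximal $\sqrt\eta$-separated subset of $\{w\in Q:\Gamma_x(w)\le\eta/16\}$. Each such subset is a tie. Let $\mathcal V_x$ be their union together with the origin. Then $|\mathcal V_x|\le(J+2)N$, and
$$\operatorname{dist}(w,\mathcal V_x)^2\le2^{-J}+32\,\Gamma_x(w)\qquad(w\in Q).\tag{4}$$
To see (4), use the smallest available $\eta\ge16\Gamma_x(w)$, or the origin if there is none. For $\|x\|>R_0$, set $\mathcal V_x=\{0\}$.

*Step 3: the nearest codeword follows every increment.* For $j\ge1$, let $Z_j\sim\mathcal N(0,\sigma_j^2I/d)$ be independent, with $\sigma_j^2=2^{-j}/\theta^2$. Put $X=\sum_{j\ge1}Z_j$ and $W=\pi(X)$.

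The codeword $W$ maximizes $\langle X,w\rangle-\frac12\|w\|^2$ over $Q$. Since $X\sim\mathcal N(0,I/(\theta^2d))$ and $Q$ is $\theta$-wide,
$$\chi:=\mathbb E\langle X,W\rangle\ge\mathbb E\max_{w\in Q}\langle X,w\rangle-\tfrac12\ge\tfrac12.$$
Gaussian regression gives $\mathbb E[Z_j\mid X]=2^{-j}X$, and so
$$\mathbb E\langle Z_j,W\rangle=2^{-j}\chi\qquad(j\ge1).\tag{5}$$

*Step 4: one increment carries little information.* The chain rule for mutual information gives
$$\sum_{j\le J}I(Z_j;W\mid Z_{<j})\le\log|Q|\le bd.$$
Fix $j\le J$ whose term is at most $bd/J$, and let $\bar Z=\mathbb E[Z_j\mid Z_{<j},W]$. A distribution with mean $z$ has KL divergence at least $d\|z\|^2/(2\sigma_j^2)$ from $\mathcal N(0,\sigma_j^2I/d)$. Hence
$$\mathbb E\|\bar Z\|^2\le\frac{2b\sigma_j^2}{J}\le\frac{2^{-j}}{544}.\tag{6}$$

*Step 5: the net must be large.* Put $Y=\sum_{i<j}Z_i$. Expanding the squares,
$$\Gamma_Y(W)\le\Gamma_Y(W)+\Gamma_X(\pi(Y))=\langle X-Y,\,W-\pi(Y)\rangle.$$
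The centered vector $X-Y$ is independent of $Y$, so (5) gives $\mathbb E\,\Gamma_Y(W)\le2^{1-j}\chi$.

Let $V$ be a point of $\mathcal V_Y$ nearest to $W$. Markov's inequality gives $\Pr[\|Y\|>R_0]\le2^{-J}$. Together with (4) and $\chi\ge\frac12$, this yields
$$\mathbb E\|W-V\|^2\le2\cdot2^{-J}+64\cdot2^{-j}\chi\le68\cdot2^{-j}\chi.$$
The vector $W-V$ is a function of $(Z_{<j},W)$. By Cauchy–Schwarz and (6),
$$\mathbb E\langle Z_j,W-V\rangle=\mathbb E\langle\bar Z,W-V\rangle\le2^{-j}\sqrt{\chi/8}\le2^{-j}\chi/2.$$
Subtracting this from (5) gives $\mathbb E\langle Z_j,V\rangle\ge2^{-j-2}$.

The set $\mathcal V_Y$ lies in the unit ball and is independent of $Z_j$. The Gaussian maximal inequality therefore gives
$$2^{-j-2}\le\mathbb E\max_{v\in\mathcal V_Y}\langle Z_j,v\rangle\le\sigma_j\sqrt{\frac{2\log((J+2)N)}{d}}.$$
Rearranging, $\log((J+2)N)\ge\theta^22^{-j-5}d\ge\theta^22^{-J-5}d$. ∎

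*Proof of Theorem 1.* The upper bound follows from Lemma 1 and the trivial bound $2\rho R$.

For the lower bound, first suppose $d\ge8^J$. Since $\theta^2\ge1088/J$, the hole of Lemma 5 has at least $8^h$ points with $h=\lceil4^{-J}d\rceil$. Lemma 3 and (2) give
$$\mathcal E(Q)\ge\tfrac18\,64^{-J}\psi(R)\min\{1,d/(n\epsilon)\}.$$
Now suppose $d<8^J$. Wideness implies $\operatorname{diam}(Q)\ge\theta R$, so Lemma 4(a) gives
$$\mathcal E(Q)\ge\tfrac\theta{20}\,8^{-J}\rho R\min\{1,d/(n\epsilon)\}.$$
Both prefactors are $2^{-O(b/\theta^2)}$. ∎

### 3.2 Scalar Quantizers

For scalar quantizers an explicit hole gives matching bounds. The risk is the real-valued rate plus a surcharge for quantization.

**Theorem 2.** *For every $d\ge1$, every $\beta\in(0,\infty]$ and every scalar quantizer,*
$$\mathcal E(Q)\ \asymp\ \mathcal E_0+\min\Big\{\psi(\gamma R),\ \psi(R)\frac d{n\epsilon}\Big\}.$$

*Proof.* We give two algorithms and then the hole.

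*Train, then round.* Privately compute a point of $[-M,M]^d$ with excess risk $O(\mathcal E_0)$. Round each coordinate without bias to one of its two neighboring levels. The rounding error has mean zero and mean squared norm at most $\gamma^2R^2$. It raises the expected loss by at most
$$\min\{\rho\gamma R,\ \beta\gamma^2R^2/2\}\le2\psi(\gamma R).$$
Thus $\mathcal E(Q)\lesssim\mathcal E_0+\psi(\gamma R)$.

*Select.* We show $\mathcal E(Q)\lesssim\mathcal E_0+\psi(R)d/(n\epsilon)$. This is trivial if $\mathcal E_0=\rho R$. If $p=d$ or $\beta R\ge\rho$, it follows from Lemma 1.

In the remaining case, release $\sum_i\nabla\ell_i(0)$ with the $(\epsilon/2,\delta)$-DP Gaussian mechanism [1]. Call the result $G$. Its expected error is $O(\rho\sqrt{dp}/\epsilon)$. Run Algorithm 1 with budget $\epsilon/2$ on
$$F(w)=\langle G,w\rangle+\sum_i\big(\ell_i(w)-\langle\nabla\ell_i(0),w\rangle\big).$$
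Each private term is $\beta R$-Lipschitz on the ball of radius $R$. Also, $F-n\hat L$ is the linear function given by the Gaussian noise. The excess risk is therefore $O((\rho R\sqrt{dp}+\beta R^2d)/(n\epsilon))$, and here $\beta R^2=2\psi(R)$.

*Lower bound.* Lemma 4(b) supplies the term $\mathcal E_0$. If $d<34$, the surcharge is $O(\mathcal E_0)$ and we are done. For larger $d$ we use the following construction, which is valid for all $d\ge2$.

Let $t=\lfloor d/2\rfloor$ and $r=M\sqrt t\ge R/2$. Write $v$ and $v'$ for the first and second blocks of $t$ coordinates of $w$. Let $q\pm\gamma M$ be the endpoints of the largest gap.

The Gilbert–Varshamov bound gives a code $\mathcal C\subset\{\pm M\}^t$ with $|\mathcal C|\ge e^{t/8}$ and Hamming distance at least $t/4$. Distinct elements satisfy $\langle c,c'\rangle\le r^2/2$. Define
$$A=\{(c,\ q\mathbf 1+\gamma c):c\in\mathcal C\}\subset Q,$$
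with the last coordinate set to $M$ if $d$ is odd.

The map $w\mapsto v'-q\mathbf 1-\gamma v$ is $\sqrt2$-Lipschitz and vanishes on $\operatorname{conv}A$. Every $w\in Q$ has $\|v'-q\mathbf 1\|\ge\gamma r$, since no level lies inside the gap. Hence
$$\operatorname{dist}(w,\operatorname{conv}A)\ge\gamma(r-\|v\|)/\sqrt2\qquad(w\in Q).\tag{7}$$

We claim that $A$ is a $(\gamma r/12,\ r/8)$-hole. If $\operatorname{dist}(w,\operatorname{conv}A)<\gamma r/12$, then (7) gives $\|v\|>7r/8$. Suppose $w$ is also within $r/8$ of the hulls of two disjoint subsets of $A$. Then $v$ is within $r/8$ of points $y',y''$ in the hulls of disjoint subsets of $\mathcal C$. Bilinearity gives $\langle y',y''\rangle\le r^2/2$. But
$$\langle y',y''\rangle=\Big\|\frac{y'+y''}2\Big\|^2-\Big\|\frac{y'-y''}2\Big\|^2\ge\Big(\frac{3r}4\Big)^2-\Big(\frac r8\Big)^2>\frac{r^2}2,$$
a contradiction.

For $d\ge34$, Lemma 3 applies with $h=\lfloor d/34\rfloor$. By (2), it gives the surcharge up to a universal constant. ∎

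**RQP-SGD vs Train-then-Round.** Algorithm 1 searches the codebook. The next result shows that no gradient method, including RQP-SGD, can beat the order of the rounding error without exponentially many queries.

**Proposition 1.** *Let $Q$ be a scalar quantizer with $d\ge2$. Consider any algorithm, private or not, that accesses the losses through at most $\frac12e^{\lfloor d/2\rfloor/8}-1$ queries for a value and a minimum-norm subgradient. For every $n$, its worst-case expected excess risk over $Q$ is $\Omega(\psi(\gamma R))$.*

*Proof.* Keep the preceding notation, and let $B\subset\mathbb R^t$ be the centered ball of radius $7r/8$. For $c\in\mathcal C$, let every record equal
$$\ell_c(w)=\tfrac12\psi(\operatorname{dist}(w,\operatorname{conv}A))+\tfrac12\psi\big(\operatorname{dist}(v,\operatorname{conv}(B\cup\{c\}))\big).$$
Its minimum over $Q$ is zero. Define $\ell_\varnothing$ in the same way, with $B$ in place of $\operatorname{conv}(B\cup\{c\})$. Splitting into the cases $\|v\|\ge15r/16$ and $\|v\|<15r/16$, and using (7), gives $\ell_\varnothing\ge\frac12\psi(\gamma r/23)$ on $Q$.

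The losses $\ell_c$ and $\ell_\varnothing$ agree outside the closed set
$$O_c=\{w:\|v\|\ge7r/8,\ \langle v/\|v\|,c\rangle\ge7r/8\}.$$
Indeed, outside $O_c$ either $v\in B$, or the supporting halfspace of $B$ with normal $v$ contains $c$. The sets $O_c$ are disjoint, because $\|c+c'\|\le\sqrt3r<7r/4$.

Fix the algorithm's randomness and run it on $\ell_\varnothing$. Its queries and output meet at most half of the sets $O_c$. For every other $c$, its run on $\ell_c$ is identical and ends with loss at least $\frac12\psi(\gamma r/23)$. Average over $c$ and the randomness. ∎

With Lemma 4(b), every private method within this query budget has risk $\Omega(\mathcal E_0+\psi(\gamma R))$. Train-then-round attains that risk.

### 3.3 Losses of Low Sequential Complexity

Convexity does not preserve the square root, but a different property does under a weaker guarantee. An algorithm is *$\kappa$-KL-private* if its output laws on adjacent datasets have KL divergence at most $\kappa$.

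Fix any class of bounded losses on a finite set $Q$ with $|Q|\ge2$. Its unnormalized sequential Rademacher complexity [19] is
$$\mathfrak R_T=\sup\ \mathbb E\max_{w\in Q}\sum_{t=1}^T\xi_t\ell_t(w).$$
Here the $\xi_t$ are independent uniform signs, and the supremum is over rules that choose $\ell_t$ from the class as a function of $\xi_1,\dots,\xi_{t-1}$.

**Theorem 3.** *For every $\kappa>0$, there is a $\kappa$-KL-private algorithm with expected excess risk at most $6\mathfrak R_T/n$, where $T=\lceil\kappa^{-1}\log|Q|\rceil$. It is $(\epsilon,2\kappa/\epsilon)$-DP for every $0<\epsilon\le1$.*

*Proof.* If $\mathfrak R_T=0$, every loss is constant and there is nothing to prove. Otherwise we combine entropy with a martingale potential of the kind used in online learning [20]. Let $\mathcal F$ be the set of differences of two losses, and put $c=2\mathfrak R_T/T$ and $a=2c/\kappa$. For $G\in\mathbb R^Q$, define
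$$U(G)=\sup\ \mathbb E\Big[\max_w\Big(G+\sum_{t\le\tau}\xi_tf_t\Big)(w)-c\tau\Big],$$
where the supremum is over predictable $f_t\in\mathcal F$ and bounded stopping times $\tau$.

Split time into blocks of length $T$. By optional stopping, each block that is entered adds at most $2\mathfrak R_T$ to the expected maximum. At most $1+\tau/T$ blocks are entered. This proves the upper bound on $U$ below; the lower bound comes from $\tau=0$, and the last inequality from prepending one step in direction $f\in\mathcal F$:
$$\max G\le U(G)\le\max G+2\mathfrak R_T,\qquad U(G+f)+U(G-f)\le2U(G)+2c.\tag{8}$$

For a distribution $\nu$ on $Q$, let $H(\nu)$ be its entropy and put $g(\nu)=\inf_G\{U(G)-\langle G,\nu\rangle\}$. The function $g$ is concave and upper semicontinuous, with values in $[0,2\mathfrak R_T]$. Define
$$\Lambda_F(\nu)=\langle F,\nu\rangle+g(\nu)+aH(\nu),$$
with maximizer $\nu_F$ and maximum $\Phi(F)$. The algorithm samples from $\nu_F$ for $F=-\sum_i\ell_i$.

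*Privacy.* The minimax theorem gives
$$\Phi(F)=\inf_G\Big\{U(G)+a\log\sum_we^{(F(w)-G(w))/a}\Big\}.$$
Substituting $G\pm f$ and using (8), we get $\Phi(F+f)+\Phi(F-f)\le2\Phi(F)+2c$.

The derivative of $H$ at $\nu'$ in the direction $\nu-\nu'$ is $H(\nu)-H(\nu')+\mathrm{KL}(\nu\|\nu')$. Optimality of $\nu_{F'}$ and concavity of $g$ therefore give
$$a\,\mathrm{KL}(\nu\|\nu_{F'})\le\Phi(F')-\Lambda_{F'}(\nu).$$
Apply this with $\nu=\nu_F$ and $F'=F\pm f$, and add. The linear terms cancel, leaving $a\,\mathrm{KL}(\nu_F\|\nu_{F+f})\le2c$. This is $\kappa$-KL privacy.

For output laws $P,P'$ on adjacent datasets, it follows that $\sum_w(\sqrt{P(w)}-\sqrt{P'(w)})^2\le\kappa$. Hence, for any event $O$,
$$P(O)\le\big(\sqrt{P'(O)}+\sqrt\kappa\big)^2\le e^\epsilon P'(O)+2\kappa/\epsilon.$$

*Utility.* Comparing $\nu_F$ with a point mass at the optimum gives
$$\max F-\langle F,\nu_F\rangle\le2\mathfrak R_T+a\log|Q|\le6\mathfrak R_T.\qquad∎$$

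## 4 Consequences

**Impact of Sample Size.** For nonsmooth losses on the uniform $b$-bit grid, Theorem 2 gives four regimes, up to constants.

| Range of $n\epsilon$ | $\mathcal E(Q)/(\rho R)$ | An optimal method |
|---|---|---|
| below $\sqrt{dp}$ | $1$ | any fixed model |
| $\sqrt{dp}$ to $2^b\sqrt{dp}$ | $\sqrt{dp}/(n\epsilon)$ | train, then round |
| $2^b\sqrt{dp}$ to $2^bd$ | $2^{-b}$ | train, then round |
| above $2^bd$ | $d/(n\epsilon)$ | Algorithm 1 |

Across the third regime the dataset grows by a factor $\sqrt{d/p}$ with no improvement in the order of the risk. Without privacy, the excess risk is zero in every regime.

**Impact of Bit Width.** Take $\beta=\infty$, $n=d$, $\epsilon=1$ and $\delta=n^{-2}$. Real weights allow risk $O(\rho R\sqrt{\log d/d})$. By Theorem 1, any $\frac13$-wide codebook that matches this needs $\Omega(\log d)$ bits per weight. By Theorem 2, the uniform grid with $\lceil\frac12\log_2d\rceil$ bits suffices.

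**Reconstruction.** Lemma 2 holds for every codeword, so it also constrains non-private training.

**Corollary 1.** *Let $Q$ be a scalar quantizer, let $\beta=\infty$, and let $n,s$ be positive integers with $ns\le d/20$. There is a convex $\rho$-Lipschitz problem in which each of the $n$ records consists of its index and an arbitrary $s$-bit secret, with the following properties.*

1. *The minimum loss is zero, both over $Q$ and over $\mathbb R^d$.*
2. *For every $\eta>0$, a fixed decoder, given any $w\in Q$ with loss at most $\eta\rho\gamma R/48$, recovers all but an $\eta$ fraction of the secrets.*

*Proof.* Use Lemma 2 with $m=1$, $k=n$, $|\Sigma|=2^s$ and the hole from Theorem 2. This is allowed because $2^{ns}\le e^{t/8}$. The coefficient in (3) is $\rho\gamma r/24\ge\rho\gamma R/48$. ∎

For example, take 4-bit weights, $\eta=0.01$ and $n=\lceil d^{2/3}\rceil$. For large $d$, a real-valued model reaches the loss threshold under $(1,n^{-2})$-DP. Every 4-bit model that reaches it discloses 99% of the training set.

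**Generalized Linear Models.** Consider losses $\phi(\langle w,x\rangle;y)$ with $\|x\|\le1$ and a $\rho$-Lipschitz link, convex or not. Sequential contraction [19] gives $\mathfrak R_T=O(\rho R\sqrt T\log^{3/2}(eT))$. Theorem 3 then yields risk $\tilde O(\rho R\sqrt{bd}/(n\sqrt\kappa))$ over every $b$-bit codebook.

The weaker privacy notion alone does not explain this gain. By Pinsker's inequality, changing $m$ records moves a $\kappa$-KL-private output by at most $m\sqrt{\kappa/2}$ in total variation. The proof of Lemma 3 therefore also holds with $\epsilon=2\sqrt\kappa\le1$. For $d\ge34$ and $n\ge d/\sqrt\kappa$, general convex Lipschitz losses on binary weights still have risk $\Omega(\rho Rd/(n\sqrt\kappa))$. That class has $\mathfrak R_T\lesssim\rho R\sqrt{dT}$, so Theorem 3 is tight for it.

## 5 Conclusion

We determined the minimax risk of private convex learning with scalar-quantized weights, and showed that no non-degenerate codebook with constant bit width preserves the real-valued rate. A real-valued model can compromise between competing solutions. A low-bit codebook lacks the points needed for all such compromises, so an accurate model must make choices that reveal records.

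Three limitations remain. The factor $2^{-Cb/\theta^2}$ in Theorem 1 has a large, unoptimized exponent, and we know the sharp dependence on $b$ only for scalar quantizers. The losses that force the quantization surcharge are specially constructed, so we do not claim that surcharge for logistic or hinge loss. Finally, Theorem 3 gives $(\epsilon,\delta)$-DP only with polynomial dependence on $1/\delta$. We do not know whether logarithmic dependence is possible for every class of losses.

## References

[1] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[2] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[3] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[4] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

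[5] C. Feng and P. Venkitasubramaniam. RQP-SGD: Differential private machine learning through noisy SGD and randomized quantization. arXiv:2402.06606, 2024.

[6] K. Talwar, A. Thakurta and L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417, 2014.

[7] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[8] A. Ganesh, A. Thakurta and J. Upadhyay. Langevin diffusion: an almost universal algorithm for private Euclidean (convex) optimization. arXiv:2204.01585, 2022.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[10] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. Roy. Information complexity of stochastic convex optimization. ICML, 2024.

[11] B. Bukh, T.-W. Chao and R. Holzman. On convex holes in $d$-dimensional point sets. *Combinatorics, Probability and Computing*, 2022.

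[12] J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability*, 2015.

[13] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[14] H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.

[15] A. Basu. Complexity of optimizing over the integers. *Mathematical Programming*, 2023.

[16] S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. arXiv:1909.01783, 2019.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[19] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

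[20] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
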